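# A SHORT PROOF OF A CORRECTED SAMPLE COMPLEXITY THEOREM FOR OSD-DICE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

OSD-DICE estimates the optimal density ratio of a regularized offline reinforcement learning problem by minimizing a dual objective plus a squared penalty. Its main theorem asserts polynomial sample complexity. That theorem is false as stated: on a two-armed bandit satisfying all of its assumptions, the error converges to $1/6$. We therefore give a short proof of a corrected theorem, which covers every penalty weight and needs no margin assumption. With a weight of at most $\alpha/\sqrt N$, it yields the claimed bound, constants included, whenever the regularization strength $\alpha$ is below an explicit threshold. Above the threshold it loses a factor of order $\sqrt\alpha$, which no estimator can avoid. For quadratic regularization, the sample complexity improves on the claimed $\tilde O(B_\nu^6/(\alpha^6\epsilon^4))$ and becomes $\tilde O(B_\nu^4/(\alpha^4\epsilon^4))$.

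## 1 INTRODUCTION

Offline Reinforcement Learning (RL) algorithms often keep the learned policy close to the data, so they can benefit from first reweighting the data towards a good policy. The paper *Enhancing Offline Reinforcement Learning with an Optimal Supported Dataset*, cited below as [OSD], computes such weights with an algorithm called OSD-DICE. Its main result, Theorem 4, bounds the distance between the learned and the optimal weights.

The argument in [OSD] uses a squared penalty to create curvature in the value variable $\nu$. It bounds the error in $\nu$ and then transfers that bound to the weights $w$. This takes seven lemmas, a margin assumption and a three-case analysis of which weights vanish. It also relies on the claim that the penalty is zero at the optimum (Lemma 4 there). That claim is incorrect, and the theorem fails with it. **The literal statement therefore has no proof, and what we prove is a correction.**

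Our proof never estimates $\nu$. The Lagrangian is already strongly concave in $w$, and at the optimal $w$ it does not depend on $\nu$. These two facts turn a bound on the dual objective directly into a bound on the weights. The penalty at the learned solution is nonnegative and can be discarded, so neither the case analysis nor the margin assumption is needed. What remains is one chain of four inequalities, supported by Hoeffding's inequality and an elementary likelihood bound.

Theorem 1 gives the resulting guarantee for all penalty weights, including the original one. Corollary 2 recovers the bound of [OSD] under two restrictions. Propositions 3 and 4 show that neither restriction can be dropped.

## 2 RELATED WORK

The closed-form weights and the single minimization objective come from OptiDICE (Lee et al., 2021), whose tabular example also uses a maximum likelihood model. The closest valid guarantee that we know is Theorem 1 of Zhan et al. (2022). It obtains an $N^{-1/4}$ rate from strong concavity in $w$, for a max–min estimator that uses a second function class for the weights and no transition model. Our analysis exploits the same curvature. Rashidinejad et al. (2022) also add a quadratic penalty, but theirs measures constraint violation and does vanish at the optimum.

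Our main tool is standard in convex optimization: for a strongly convex program, dual suboptimality controls the squared error of the associated primal point. See Beck & Teboulle (2014) and Lemma 2.2 of Necoara & Patrascu (2015). We run that argument with an estimated transition model and a sampled objective. The likelihood bound and the two-point lower bound use classical Hellinger affinity arguments (Le Cam, 1973; van de Geer, 2000), which we reprove. Our contribution is the counterexample, the corrected statement and its short derivation from these ideas. We know of no earlier correction or alternative proof of the theorem in [OSD].

## 3 BACKGROUND

**Markov decision process.** Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces, $P$ the transition kernel, $\rho$ the initial distribution and $\gamma\in[0,1)$ the discount factor. As in the algorithm of [OSD], the mean reward $r:\mathcal S\times\mathcal A\to[0,1]$ is available to the learner.

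**Offline reinforcement learning.** There are three independent datasets, each drawn i.i.d. The set $\mathcal D$ has $N$ state-action pairs from $\mu$, and $\mathcal D_0$ has $N_0$ states from $\rho$. The set $\mathcal D_m$ has $N_m$ transitions with $(s,a)\sim\mu$ and $s'\sim P(\cdot|s,a)$. Averages over the first two are written $\mathbb E_{\mathcal D}$ and $\mathbb E_{\mathcal D_0}$.

**Marginalized importance sampling.** A weight function $w\ge0$ on the support of $\mu$ defines the measure $d_w=w\mu$. We write $\|w\|_{2,\mu}^2=\mathbb E_\mu[w^2]$. By Cauchy–Schwarz,
$$\|d_w-d_{w'}\|_1=\mathbb E_\mu|w-w'|\le\|w-w'\|_{2,\mu}.\tag{1}$$

## 4 METHOD

Section 4.1 recalls the optimization problem. Section 4.2 states the algorithm, the original claim and the corrected result. All proofs are in Appendix A.

### 4.1 PRIMAL-DUAL FORMULATION

Fix $\alpha>0$ and a strictly convex, continuously differentiable $f$. The Lagrangian of the regularized linear program is
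$$L(w,\nu)=(1-\gamma)\mathbb E_\rho[\nu]+\mathbb E_\mu[we_\nu-\alpha f(w)],$$
where $e_\nu(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\nu(s')-\nu(s)$. The maximization over $w\ge 0$ is pointwise, with maximizer and value
$$\phi(x)=\max\{0,(f')^{-1}(x/\alpha)\},\qquad g(x)=\max_{u\ge0}\{ux-\alpha f(u)\}=x\phi(x)-\alpha f(\phi(x)).$$

The target is the primal-dual optimum $(w^*,\nu^*)$, a saddle point of $L$ over $w\ge0$ and $\nu\in\mathbb R^{\mathcal S}$. In particular $w^*=\phi(e_{\nu^*})$. Put $d^*=w^*\mu$ and $L^*=L(w^*,\nu^*)$. The affine function $L(w^*,\cdot)$ has a minimum on $\mathbb R^{\mathcal S}$, so it is constant. Hence
$$L(w,\nu^*)\le L^*=L(w^*,\nu)\qquad\text{for all }w\ge0\text{ and all }\nu.\tag{2}$$
Adding a constant to $\nu$ in this equality shows that $\mathbb E_\mu[w^*]=1$.

### 4.2 OSD-DICE WITH A PENALTY WEIGHT

We attach a weight $\beta\ge0$ to the squared penalty. Algorithm 1 of [OSD] is the case $\beta=1$.

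---

**Algorithm 1** OSD-DICE with penalty weight $\beta$

1. Choose $\widehat P\in\mathcal P$ maximizing the likelihood of $\mathcal D_m$.
2. Define $\widehat e_\nu$ as $e_\nu$ with $\widehat P$ in place of $P$, and set $\widehat w_\nu=\phi(\widehat e_\nu)$.
3. Choose $\widehat\nu\in\mathcal V$ minimizing $\widehat F+\beta\widehat R$, where
$$\widehat F(\nu)=(1-\gamma)\mathbb E_{\mathcal D_0}[\nu]+\mathbb E_{\mathcal D}[g(\widehat e_\nu)],\qquad \widehat R(\nu)=\mathbb E_{\mathcal D}[\mathbf 1_{\widehat w_\nu>0}\,\widehat e_\nu^{\,2}].$$

**Return:** $\widehat w=\widehat w_{\widehat\nu}$.

---

#### 4.2.1 THEORETICAL RESULTS

We use the first three assumptions of [OSD], omitting the subscript $\alpha$ on constants. We make explicit three conventions of its proof: the classes are finite, the bound on $\nu$ is two-sided, and "$B_{f'}$-continuous" means Lipschitz.

**Assumption 1** (Realizability). *The classes $\mathcal V$ and $\mathcal P$ are finite and contain $\nu^*$ and $P$, respectively.*

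**Assumption 2** (Boundedness). *Every $\nu\in\mathcal V$ has $\|\nu\|_\infty\le B_\nu$. Consequently $|e_\nu|,|\widehat e_\nu|\le B_e:=1+(1+\gamma)B_\nu$.*

**Assumption 3** (Regularizer). *The function $f$ is strongly convex. On $[-B_e/\alpha,B_e/\alpha]$, the function $(f')^{-1}$ is $B_{f'}$-Lipschitz and has absolute value at most $B_w$. On $[0,B_w]$, we have $0<f\le B_f$.*

**Remark 1** (The original claim). Fix $\delta\in(0,1)$ and put
$$\ell=\log(6|\mathcal V|/\delta),\qquad \ell_m=\log(3|\mathcal P|/\delta).$$
[OSD] makes two more assumptions. Its Assumption 4 is $w^*\le B_w$, which follows from the above. Its Assumption 5 is a margin condition: for all $\nu\in\mathcal V$ and all $(s,a)$, the number $\mu(s,a)e_\nu(s,a)$ lies outside the ball of radius $\epsilon_m=2\sqrt{\ell_m/N_m}$ about $\alpha f'(0)$. Its Theorem 4 claims that, for $\beta=1$, with probability at least $1-\delta$,
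$$\|d_{\widehat w}-d^*\|_1\le\|\widehat w-w^*\|_{2,\mu}\le\mathcal E:=\frac{B_{f'}}{\alpha}\left(\sqrt{2B_e}+\sqrt{1-\gamma}\right)\sqrt{\epsilon_{\rm stat}},\tag{3}$$
where
$$\epsilon_{\rm stat}=2(\alpha B_f+B_wB_e+\alpha B_e^2)\sqrt{\frac{2\ell}{N}}+2B_\nu\sqrt{\frac{2\ell}{N_0}}+4(B_w+2B_e)B_\nu\sqrt{\frac{\ell_m}{N_m}}.\tag{4}$$

For the corrected result, let $W=\phi(B_e)\le B_w$ be the largest possible weight. Define a sampling error and a model error by
$$\zeta=2WB_e\sqrt{\frac{2\ell}{N}}+2(1-\gamma)B_\nu\sqrt{\frac{2\ell}{N_0}},\qquad \eta=\gamma WB_\nu\sqrt{\frac{8\ell_m}{N_m}}.$$

**Theorem 1** (Corrected sample complexity). *Let $\alpha>0$ and $\beta\ge0$. Under Assumptions 1–3, with probability at least $1-\delta$,*
$$\|d_{\widehat w}-d^*\|_1^2\le\|\widehat w-w^*\|_{2,\mu}^2\le\frac{2B_{f'}}{\alpha}\left(\zeta+2\eta+\beta\widehat R(\nu^*)\right).$$

**Corollary 2** (Recovering the original bound). *Let $\kappa=\max\{1,\sqrt{\alpha/(B_{f'}B_e)}\}$. On the event of Theorem 1,*
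$$\|\widehat w-w^*\|_{2,\mu}^2\le\kappa^2\mathcal E^2+\frac{2B_{f'}}{\alpha}\beta\widehat R(\nu^*).$$
*If $\beta\le\alpha/\sqrt N$, the last term can be omitted. If also $\alpha\le B_{f'}B_e$, then (3) holds exactly as written.*

**Remark 2** (Quadratic regularization). Take $f(x)=\frac12(x-1)^2+1$. The added constant makes $f$ positive and changes no optimizer. Consider the regime of Remark 5 in [OSD], namely $\alpha\le1\le B_\nu$ and $N=N_0=N_m$. Then $B_{f'}=\kappa=1$ and $W=1+B_e/\alpha$. For any $0\le\beta\le\alpha/\sqrt N$, Theorem 1 gives error $\tilde O(B_\nu\alpha^{-1}N^{-1/4})$. Accuracy $\epsilon$ is thus reached with $\tilde O(B_\nu^4/(\alpha^4\epsilon^4))$ samples.

## 5 COUNTEREXAMPLES

Both examples use the quadratic $f$ of Remark 2.

### 5.1 A FIXED PENALTY WEIGHT IS INCONSISTENT

The term $\widehat R(\nu^*)$ is the empirical version of the quantity that Lemma 4 of [OSD] asserts to be zero. However, $e_{\nu^*}=\alpha f'(w^*)$ wherever $w^*>0$, so
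$$\mathbb E_\mu[\mathbf 1_{w^*>0}\,e_{\nu^*}^2]=\alpha^2\,\mathbb E_\mu[\mathbf 1_{w^*>0}(w^*-1)^2].$$
Since $\mathbb E_\mu[w^*]=1$, this vanishes only if $d^*=\mu$, that is, only if the data need no reweighting. The next result shows that the failure extends from the lemma to the theorem.

**Proposition 3** (Theorem 4 of [OSD] is false). *Fix $\beta>0$ and $\gamma\in[0,1)$, and let $\alpha=1/4$. There is an instance with one state and two actions that satisfies all five assumptions of [OSD] once $\epsilon_m<1/8$, and on which*
$$\Pr\left(\|d_{\widehat w}-d^*\|_1=\frac{\beta}{4+2\beta}\right)\to1\qquad\text{as }N\to\infty.$$
*For $\beta=1$, the error is $1/6$ with probability at least $1-e^{-N/162}$. In contrast, $\mathcal E\to0$ as $N,N_0,N_m\to\infty$.*

### 5.2 THE FACTOR $\kappa$ IS UNAVOIDABLE

One might hope that a different repair would achieve (3) for every $\alpha$. No estimator does.

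**Proposition 4** (Lower bound). *Fix $\delta<1/4$. There is $c_\delta>0$ with the following property. For every even integer $\alpha\ge2$, there are sample sizes and two instances satisfying all five assumptions, with the same $\mathcal E$ and with $\kappa=\sqrt{\alpha/2}$, such that every estimator $\widehat d$ satisfies*
$$\Pr\left(\|\widehat d-d^*\|_1\ge c_\delta\,\kappa\,\mathcal E\right)\ge1/4$$
*on at least one of them.*

## 6 CONCLUSION AND FUTURE WORK

The regularizer $f$ supplies all the curvature needed for a polynomial guarantee for OSD-DICE. A squared penalty of fixed weight can make the estimator inconsistent, while a weight of at most $\alpha/\sqrt N$ preserves the guarantee. Our results do not dispute the experiments of [OSD], which use the small weights $0.01$ and $0.001$. Its Theorems 6, 7, 9 and 10 rely on its Theorem 4 and need to be re-examined. We make no claim about them here.

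## REFERENCES

[OSD] *Enhancing Offline Reinforcement Learning with an Optimal Supported Dataset.* Manuscript.

A. Beck and M. Teboulle. A fast dual proximal gradient algorithm for convex minimization and applications. *Operations Research Letters*, 42:1–6, 2014.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53, 1973.

J. Lee, W. Jeon, B.-J. Lee, J. Pineau, and K.-E. Kim. OptiDICE: Offline policy optimization via stationary distribution correction estimation. *ICML*, 2021. arXiv:2106.10783.

I. Necoara and A. Patrascu. Iteration complexity analysis of dual first order methods for conic convex programming. arXiv:1409.1462, 2015 version.

P. Rashidinejad, H. Zhu, K. Yang, S. Russell, and J. Jiao. Optimal conservative offline RL with general function approximation via augmented Lagrangian. arXiv:2211.00716, 2022.

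S. van de Geer. *Empirical Processes in M-Estimation.* Cambridge University Press, 2000.

W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. arXiv:2202.04634, 2022.

## A PROOFS

We use Hoeffding's inequality (Hoeffding, 1963) in the following form. For $n$ i.i.d. variables in $[-b,b]$, the expectation exceeds the sample mean by more than $b\sqrt{2\ell/n}$ with probability at most $e^{-\ell}$.

For probability vectors $p,q$ with affinity $H=\sum_i\sqrt{p_iq_i}$, applying Cauchy–Schwarz to $|p-q|=|\sqrt p-\sqrt q|(\sqrt p+\sqrt q)$ gives
$$\|p-q\|_1^2\le(2-2H)(2+2H)=4(1-H^2).\tag{5}$$

### A.1 PROOF OF THEOREM 1

Let $\widetilde L$ be $L$ with $\widehat e_\nu$ in place of $e_\nu$, and put
$$F(\nu)=\widetilde L(\widehat w_\nu,\nu)=(1-\gamma)\mathbb E_\rho[\nu]+\mathbb E_\mu[g(\widehat e_\nu)].$$

• **Model error.** For $Q\in\mathcal P$, let $\Delta_Q$ and $H_Q$ be the $\ell_1$ distance and the affinity between the joint laws $\mu(s,a)Q(s'|s,a)$ and $\mu(s,a)P(s'|s,a)$. If $\widehat P=Q$, the likelihood ratio of $Q$ to $P$ is at least one. Markov's inequality and (5) give
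$$\Pr(\widehat P=Q)\le\mathbb E\prod_{i=1}^{N_m}\sqrt{\frac{Q(s_i'|s_i,a_i)}{P(s_i'|s_i,a_i)}}=H_Q^{N_m}\le e^{-N_m\Delta_Q^2/8}.$$
By a union bound, $\Delta_{\widehat P}\le\sqrt{8\ell_m/N_m}$ with probability at least $1-\delta/3$. Since $\mathbb E_\mu|\widehat e_\nu-e_\nu|\le\gamma B_\nu\Delta_{\widehat P}$, on this event
$$|\widetilde L(w,\nu)-L(w,\nu)|\le\eta\qquad\text{for all }0\le w\le W,\ \nu\in\mathcal V.\tag{6}$$

• **Sampling error.** Condition on $\mathcal D_m$. On $[-B_e,B_e]$, the function $g$ is a maximum of affine functions with slopes in $[0,W]$, so it is $W$-Lipschitz. Thus, for each $\nu\in\mathcal V$,
$$|g(\widehat e_\nu)-g(\widehat e_{\nu^*})|\le2WB_e,\qquad|\nu-\nu^*|\le2B_\nu.$$
Apply Hoeffding's inequality to these $2|\mathcal V|$ differences. With probability at least $1-\delta/3$, all the resulting bounds hold together, and then
$$F(\widehat\nu)-F(\nu^*)\le\widehat F(\widehat\nu)-\widehat F(\nu^*)+\zeta\le\beta\widehat R(\nu^*)+\zeta.\tag{7}$$
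The last step uses the minimality of $\widehat\nu$ and $\widehat R(\widehat\nu)\ge0$.

• **From the objective to the weights.** Let $J$ be the interval $\phi([-B_e,B_e])$. It contains all values of $w^*$ and $\widehat w$. For $u<v$ in $J$, Assumption 3 gives $v-u\le B_{f'}(f'(v)-f'(u))$. So for $|x|\le B_e$, the function $u\mapsto ux-\alpha f(u)$ is $(\alpha/B_{f'})$-strongly concave on $J$, and its maximizer is $\phi(x)$. Therefore
$$\frac{\alpha}{2B_{f'}}(\phi(x)-u)^2\le g(x)-\big(ux-\alpha f(u)\big)\qquad(u\in J).$$
Take $x=\widehat e_{\widehat\nu}(s,a)$ and $u=w^*(s,a)$, and average over $\mu$. On the two events above,
$$
\begin{aligned}
\frac{\alpha}{2B_{f'}}\|\widehat w-w^*\|_{2,\mu}^2
&\le F(\widehat\nu)-\widetilde L(w^*,\widehat\nu)\\
&\le\widetilde L(\widehat w_{\nu^*},\nu^*)-\widetilde L(w^*,\widehat\nu)+\zeta+\beta\widehat R(\nu^*)&&\text{by (7)}\\
&\le L(\widehat w_{\nu^*},\nu^*)-L(w^*,\widehat\nu)+2\eta+\zeta+\beta\widehat R(\nu^*)&&\text{by (6)}\\
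&\le2\eta+\zeta+\beta\widehat R(\nu^*)&&\text{by (2).}
\end{aligned}
$$
Together with (1), this proves the theorem. $\square$

### A.2 PROOF OF COROLLARY 2

We only need to compare constants. Put $t=B_{f'}B_e/\alpha$ and $T=\max\{1,t\}$, so that $\kappa^2=T/t$.

Because $\mathbb E_\mu[w^*]=1$, the function $\phi$ is at most $1$ somewhere on $[-B_e,B_e]$. It is $(B_{f'}/\alpha)$-Lipschitz there, so $W\le1+2t\le3T$. Using $3(\sqrt2-1)<2$ and $B_e\ge1$, we get
$$\sqrt2\,W\le W+2T\le T(B_w+2B_e).$$
Hence $2\eta$ is at most $T$ times the third term of (4). Also, $\zeta+\alpha B_e^2/\sqrt N$ is at most the sum of the first two terms. Since $\mathcal E^2\ge(2B_{f'}/\alpha)\,t\,\epsilon_{\rm stat}$, it follows that
$$\frac{2B_{f'}}{\alpha}\left(\zeta+2\eta+\frac{\alpha B_e^2}{\sqrt N}\right)\le\frac{2B_{f'}}{\alpha}\,T\epsilon_{\rm stat}\le\kappa^2\mathcal E^2.$$
All three assertions now follow from Theorem 1 and $\widehat R(\nu^*)\le B_e^2$. $\square$

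### A.3 PROOF OF PROPOSITION 3

Take one state and two actions, with $r=(1,0)$, $\mu=(\frac12,\frac12)$ and $\mathcal P=\{P\}$. Here $\phi(x)=\max\{0,1+4x\}$. The function $g$ equals $x+2x^2-\frac14$ for $x\ge-\frac14$ and is constant for $x\le-\frac14$.

For $0<x\le\frac14$, let $\nu_x=(1-x)/(1-\gamma)$. Then
$$\widehat e_{\nu_x}=e_{\nu_x}=(x,x-1),\qquad\widehat w_{\nu_x}=(1+4x,0).$$
The weights $w=(2,0)$ maximize $L(\cdot,\nu_{1/4})$. They have mean one, so $L(w,\cdot)$ is constant. Hence $w^*=(2,0)$ and $\nu^*=\nu_{1/4}$. Set
$$y=\frac1{4+2\beta}<\frac14,\qquad\mathcal V=\{\nu_{1/4},\nu_y\}.$$

• **The assumptions hold.** Assumptions 1–4 hold with $B_\nu=1/(1-\gamma)$, $B_{f'}=1$, $B_w=1+4B_e$ and $B_f=f(B_w)$. The entries of $\mu e_{\nu_x}$ are $x/2>0$ and $(x-1)/2\le-\frac38$. Both are at distance at least $\frac18$ from $\alpha f'(0)=-\frac14$, so Assumption 5 holds when $\epsilon_m<\frac18$. The proof in [OSD] uses the variant $\mu|e_\nu-\alpha f'(0)|\ge\epsilon_m$, which holds as well.

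• **The algorithm selects $\nu_y$.** Let $p$ be the frequency of the first action in $\mathcal D$. Up to a term independent of $x$, the objective at $\nu_x$ is
$$q_p(x)=-x+p\left(x+(2+\beta)x^2\right).$$
The unique minimizer of $q_{1/2}$ is $y$. Thus $q_p(y)<q_p(\frac14)$ for all $p$ near $\frac12$. By the law of large numbers, $\widehat\nu=\nu_y$ with probability tending to one. In that case
$$\|d_{\widehat w}-d^*\|_1=\tfrac12(1-4y)=\frac{\beta}{4+2\beta}.$$

For $\beta=1$, we have $q_p(\frac14)-q_p(\frac16)=\frac{3p}{16}-\frac1{12}$, which is positive exactly when $p>\frac49$. Hoeffding's inequality gives $\Pr(p\le\frac49)\le e^{-N/162}$. Finally, the constants in (3) and (4) do not depend on the sample sizes, so $\mathcal E\to0$. $\square$

### A.4 PROOF OF PROPOSITION 4

Take two absorbing states and one action, with $\gamma=0$, $r=0$, uniform $\mu$ and $\mathcal P=\{P\}$. Let $\sigma=(1,-1)$ and $\mathcal V=\{\sigma,-\sigma\}$. The two instances differ only in their initial distributions,
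$$\rho_\pm=\tfrac12(1\pm\sigma/\alpha).$$
Their saddle points are $\nu^*=\mp\sigma$ and $w^*=1\pm\sigma/\alpha$. Indeed, $w^*=\phi(e_{\nu^*})$, and $d^*=w^*\mu=\rho_\pm$ makes $L(w^*,\cdot)$ constant.

Assumptions 1–4 hold with $B_\nu=B_{f'}=1$ and $B_e=B_w=B_f=2$, so $\kappa=\sqrt{\alpha/2}$. Since $|e_\nu|=1$ and $\alpha f'(0)\le-2$, both forms of Assumption 5 hold when $\epsilon_m<\frac12$.

Set $N_0=\alpha^2/4$. Only $\mathcal D_0$ distinguishes the instances, and its two laws have squared affinity $(1-\alpha^{-2})^{N_0}\ge\frac34$. By (5), the total variation distance between the two laws of the data is at most $\frac12$.

Because $\|\rho_+-\rho_-\|_1=2/\alpha$, the events $G_\pm=\{\|\widehat d-\rho_\pm\|_1<1/\alpha\}$ are disjoint. Hence $\Pr_+(G_+)+\Pr_-(G_-)\le\frac32$. On one of the instances, the error is therefore at least $1/\alpha$ with probability at least $\frac14$.

Finally, $\ell=\log(12/\delta)$, and (3) gives
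$$\kappa\mathcal E\to\frac{3\sqrt2\,(2\ell)^{1/4}}{\alpha}\qquad\text{as }N,N_m\to\infty.$$
For large $N$ and $N_m$, the claim follows with $c_\delta=\frac15(2\ell)^{-1/4}$. $\square$
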